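# The Exact Power Threshold for Stable Remote State Estimation over Arbitrary Bounded Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote state estimation, several sensors report linear plants over a few shared fading channels. For independent Markov fading, Pang, Liu, Li and Vucetic gave a necessary condition and a sufficient condition for mean-square stability, which can be far apart for heterogeneous sensors. We determine the exact transmit-power threshold for stability under *any* exogenous fading with bounded gains. We assume that the current channel state is known and that the process noise excites every plant mode. The fading may be non-Markov, nonstationary and dependent across sensors. The threshold is the largest of the thresholds that the sensors would have if each owned all channels. It is the same for orthogonal access and for two non-orthogonal schemes. One randomized policy, which knows neither the plants nor the fading statistics, is stabilizing at every power above the threshold. This follows from an outage bound that holds for every fading realization. For irreducible finite-state Markov fading, we also show that the earlier necessary condition is exact and is attained by a stationary deterministic policy. Examples show that boundedness cannot simply be dropped, and that for general fading both stability and instability can occur at the threshold itself.

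## I. Introduction

A wireless networked control system relies on a remote estimator that tracks many plants through a small amount of spectrum. While one sensor is being served, the estimation errors of the other unstable plants keep growing. Fading makes this competition harder, since a sensor may find the channel occupied in the rare slots when its own link is usable. Two questions arise:

1. How much transmit power is needed to keep the mean-square error (MSE) of every plant bounded, and does the answer depend on the multiple-access scheme?
2. Can this limit be approached without a model of the plants or of the fading?

We answer both in the orthogonal and non-orthogonal multiple-access (OMA and NOMA) models of Pang *et al.* [1], with their Markov channels replaced by arbitrary bounded fading.

### A. Related Work

**Single-Sensor and Common-Channel Systems.** A sensor that transmits its Kalman estimate is stable when $\rho^2\lambda<1$. Here $\rho$ is the spectral radius of the plant, and the probability of $k$ consecutive losses decays like $\lambda^k$. See Schenato [2] for independent losses and Liu *et al.* [3] for Markov fading. Exact multi-plant conditions are known when all packets see the same channels, for Markov fading [4] and for semi-Markov fading with bounded holding periods [5].

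**Sensor-Dependent Channels.** For static channels, Wu *et al.* [6] and Liu *et al.* [7] obtained sufficient conditions by splitting the plants into groups, one per channel. Within a group, the least stable plant is paired with the worst link. For independent Markov fading, [1, Proposition 1] states that
$$\max_n\rho_n^2\,\max_n\lambda_n<1\ \text{ is sufficient},\qquad \max_n\rho_n^2\lambda_n<1\ \text{ is necessary}.\tag{1}$$
This is the result that we improve.

**Age of Information (AoI).** Srivastava *et al.* [8] found the optimal tail exponent of the largest AoI over static erasure channels. It is set by the worst link. Banerjee *et al.* [9] studied competitive ratios for the average AoI over adversarial on-off channels.

### B. Limitations and Challenges

**1) The conditions do not match.** The powers required by the two conditions in (1) can differ by an arbitrarily large factor (Section V-A).

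**2) The fading has finite memory.** The spectral conditions in [1]–[7] do not cover long-range dependence or heavy-tailed blockage. In such channels, exponential decay rates need not determine stability (Section V-B).

**3) Each sensor needs its own tail bound.** The MSE of an unstable plant is governed by rare long outages. Neither the average AoI nor the tail of the largest AoI gives a sharp test for heterogeneous plants.

### C. Contributions

Table I compares our results with earlier ones. Throughout, the fading is exogenous, the current channel state information (CSI) is available, and the noise excites every plant mode.

**Table I. Stability results for multi-sensor systems**

| Ref. | Fading | Sensor-dependent | Result |
|---|---|---|---|
| [4] | Markov, delayed CSI | No | Exact condition |
| [5] | Semi-Markov, bounded holding periods | No | Exact condition |
| [6], [7] | Static | Yes | Sufficient condition by grouping |
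| [1] | Independent Markov | Yes | The two conditions in (1) |
| **Proposition 1** | **Arbitrary, bounded gains** | **Yes** | **Exact power threshold** |
| **Proposition 2** | **Irreducible finite-state Markov** | **Yes** | **Exact condition** |

**1) The exact threshold for arbitrary bounded fading.** The critical power of the shared system is the largest single-sensor critical power, under OMA and both NOMA schemes. No stationarity, independence or mixing is assumed.

**2) A bound for every fading realization.** We construct a randomized policy with no tuning parameter. For every $\delta\in(0,1)$, each sensor's outage probabilities are within a constant factor of those it would have if it owned all channels and lost an extra fraction $\delta$ of its packets at random. The constant depends only on $\delta$ and the number of sensors. This bound is our main technical result, and it does not need bounded gains.

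**3) The exact Markov condition.** The necessary condition in (1) is sufficient, with a stationary deterministic policy.

Several ingredients are borrowed. Serving the best channel goes back to Knopp and Humblet [10], AoI thresholds are used in [11], and random backoff over growing windows comes from [12]. Our counting argument is in the spirit of delay sequences [13] and witness trees [14]. Comparing an online policy with a slightly weaker benchmark is resource augmentation [15].

**Outline:** Section II gives the model, and Section III states the stability conditions. Section IV constructs the policies. Section V works out examples, and Section VI concludes. The proofs are in the appendices.

**Notations:** $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_\infty$ is the largest absolute row sum. $\mathbf 1$ is the all-one vector. We write $x\asymp y$ if $x$ lies between two fixed positive multiples of $y$. An empty product equals one.

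## II. System Model of Remote State Estimation

There are $N$ sensors, indexed by $\mathcal N=\{1,\dots,N\}$, and $M<N$ channels. Each sensor has the per-slot power budget $P>0$. Apart from the more general fading, the model follows [1].

### A. Local State Estimation

Plant $n$ evolves as
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf v_n(t),$$
with independent zero-mean white Gaussian noises. The covariance of $\mathbf w_n(t)$ is $\mathbf W_n$, and we assume that $(\mathbf A_n,\mathbf W_n^{1/2})$ is controllable. Sensor $n$ runs a steady-state Kalman filter with posterior error covariance $\bar{\mathbf P}_n$ and transmits the resulting estimate. Put $\rho_n=\rho(\mathbf A_n)$.

### B. Wireless Channel Model

Let $g_{n,m}(t)\ge0$ be the power gain of sensor $n$ on channel $m$ in slot $t\geq 0$. The gains of sensor $n$ form the vector $\mathbf g_n(t)$, all gains form $\mathbf G(t)$, and $\mathbf G=(\mathbf G(t))_{t\ge0}$.

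The law of $\mathbf G$ is arbitrary. We require only that the fading be *exogenous*, in the following sense. It is independent of the plant noises and of the scheduler's random numbers. Also, given $\mathbf G$ and the history, the decoding probabilities in slot $t$ depend only on $\mathbf G(t)$ and the current action.

A packet carries $b>0$ bits in $l\ge1$ symbols. As in [1], a decoding attempt at signal-to-interference-plus-noise ratio (SINR) $\gamma$ fails with probability
$$\varepsilon(\gamma)=\mathcal Q\!\left(\frac{\sqrt l\,(u-R)}{\sqrt{1-e^{-2u}}}\right),\qquad u=\ln(1+\gamma),\quad R=\frac bl\ln2,\tag{2}$$
where $\mathcal Q$ is the Gaussian tail function and $\varepsilon(0)=1$. The derivative of the argument of $\mathcal Q$ with respect to $u$ has the sign of $e^{2u}-1-u+R>0$. Hence $\varepsilon$ is continuous and decreases strictly from $1$ to $0$.

### C. Multiple-Access Schemes

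*1) Scenario 1 (OMA).* Every channel is assigned to one sensor, which transmits at full power. A sensor gets at most one channel.

*2) Scenario 2 (NOMA).* Each sensor uses at most one channel, with a power in $[0,P]$. Packets on a common channel are decoded by successive interference cancellation (SIC), strongest first.

*3) Scenario 3 (NOMA).* Each sensor may split its budget over all channels. The receiver alternates interference rejection combining and SIC.

Define
$$\psi_n(t)=\varepsilon\Big(P\max_m g_{n,m}(t)/\sigma^2\Big),$$
where $\sigma^2$ is the noise power. We use two facts, valid in all three scenarios.

**(F1)** Under any action, sensor $n$ remains undelivered in slot $t$ with probability at least $\psi_n(t)$.

Indeed, its SINR never exceeds $P\max_m g_{n,m}(t)/\sigma^2$. This is immediate in Scenarios 1 and 2. In Scenario 3, the SINR is $\mathbf h^{\mathrm H}\mathbf R^{-1}\mathbf h$. The interference-plus-noise covariance satisfies $\mathbf R\succeq\sigma^2\mathbf I$, and the received signature satisfies $\|\mathbf h\|^2\le P\max_m g_{n,m}(t)$.

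**(F2)** For each $n$, some action attains equality in (F1).

This action puts sensor $n$ alone on its best channel at full power. In Scenario 1 the remaining channels are assigned by any fixed rule, and in Scenarios 2 and 3 the other sensors stay silent. We call it *serving* sensor $n$. A delivery of the served sensor is called a *success*.

### D. Remote State Estimation

The AoI starts at $\tau_n(0)=1$. We set $\tau_n(t+1)=1$ if sensor $n$ is delivered in slot $t$, and $\tau_n(t+1)=\tau_n(t)+1$ otherwise. Thus $\tau_n(t)\le t+1$. For $0\le k\le t$, the event $\tau_n(t)>k$ means that sensor $n$ is not delivered in slots $t-k,\dots,t-1$.

As in [1], the MSE of plant $n$ is $J_n(t)=c_n(\tau_n(t))$, where
$$c_n(k)=\operatorname{Tr}\big(\mathbf A_n^k\bar{\mathbf P}_n(\mathbf A_n^k)^{\mathrm T}\big)+\sum_{i=0}^{k-1}\operatorname{Tr}\big(\mathbf A_n^i\mathbf W_n(\mathbf A_n^i)^{\mathrm T}\big).$$

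The controllability matrix has a right inverse, and $\|\mathbf A_n^i\mathbf A_n^j\mathbf W_n^{1/2}\|\le\|\mathbf A_n^j\|\,\|\mathbf A_n^i\mathbf W_n^{1/2}\|$. Therefore $\|\mathbf A_n^i\mathbf W_n^{1/2}\|\asymp\|\mathbf A_n^i\|$. Since also $\|\mathbf A_n^k\|\le\|\mathbf A_n\|\|\mathbf A_n^{k-1}\|$, we get $c_n(k)\asymp\sum_{i<k}\|\mathbf A_n^i\|^2$. Hence
$$\mathbb E[J_n(t)]\asymp\sum_{k=0}^{t}\|\mathbf A_n^k\|^2\Pr[\tau_n(t)>k],\tag{3}$$
with constants that depend only on plant $n$ and its filter.

**Definition 1 (Mean-Square Stability [4]).** A policy is *stabilizing* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N\mathbb E[J_n(t)]<\infty .$$

## III. Problem Formulation

We seek the power budgets for which a stabilizing policy exists. A policy may use the current and past CSI, the past deliveries and random numbers. It is *stationary deterministic* if its action is a fixed function of $(\mathbf G(t),\tau_1(t),\dots,\tau_N(t))$.

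### A. The Single-Sensor Benchmark

For $\delta\in[0,1)$, let
$$\psi_n^\delta(t)=\delta+(1-\delta)\psi_n(t).$$
This is the loss probability of a served sensor whose packets are also erased independently with probability $\delta$. Define
$$S_n(P,\delta)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{k=0}^{t}\|\mathbf A_n^k\|^2\,\mathbb E\Big[\prod_{s=t-k}^{t-1}\psi_n^\delta(s)\Big].\tag{4}$$
For stationary fading, this reduces to
$$S_n(P,\delta)=\sum_{k\ge0}\|\mathbf A_n^k\|^2\,\mathbb E\Big[\prod_{s=0}^{k-1}\psi_n^\delta(s)\Big].$$

By (3), $S_n(P,0)$ is finite exactly when plant $n$ has bounded average MSE if it is served in every slot. It is nonincreasing in $P$. The *critical power* of sensor $n$ is
$$P_n^*=\inf\{P>0:S_n(P,0)<\infty\},\qquad \inf\emptyset=\infty .$$
It depends only on plant $n$ and on the law of that sensor's own gains.

### B. Stability Conditions

**Proposition 1.** Consider any exogenous fading and any of Scenarios 1–3.

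(a) *Sufficient condition.* If there is $\delta\in(0,1)$ with $S_n(P,\delta)<\infty$ for all $n$, then Algorithm 1 of Section IV-B is stabilizing.

(b) *Necessary condition.* If $S_n(P,0)=\infty$ for some $n$, then no policy is stabilizing, even one that knows the future fading.

(c) *Exact threshold.* Suppose that all gains are bounded by a deterministic constant, and let
$$P^*=\max_{n\in\mathcal N}P_n^*.\tag{5}$$
Algorithm 1 is stabilizing for every $P>P^*$, and no policy is stabilizing for $P<P^*$.

*Proof.* See Appendix A. ∎

**Remark 1.** For bounded gains, the threshold is unaffected by the dependence between sensors and by the choice among the three schemes. Adding a sensor whose own critical power is at most $P^*$ does not raise it. These factors can still change the value of the MSE.

Next, suppose that each $\mathbf g_n(t)$ is a finite-state Markov chain with transition matrix $\mathbf M_n$. The chains of different sensors may be dependent. Let $\boldsymbol\Psi_n$ be the diagonal matrix listing the value of $\psi_n$ in each state, and put $\lambda_n=\rho(\boldsymbol\Psi_n\mathbf M_n)$, as in [1].

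**Proposition 2.** Suppose that each $\mathbf M_n$ is irreducible. In each of Scenarios 1–3, a stabilizing policy exists if and only if
$$\max_{n\in\mathcal N}\rho_n^2\lambda_n<1.\tag{6}$$
Under (6), Algorithm 1 is stabilizing, and so is the stationary deterministic policy $\pi_K$ of Section IV-A for all large $K$. Irreducibility is needed only for necessity.

*Proof.* See Appendix B. ∎

**Remark 2.** Parts (a) and (b) of Proposition 1 also apply to unbounded gains. Suppose that each sensor's gains are independent and identically distributed over time, as in Rayleigh block fading. Then $S_n(P,\delta)=\sum_k\|\mathbf A_n^k\|^2(\mathbb E[\psi_n^\delta(0)])^k$. So a stabilizing policy exists exactly when $\max_n\rho_n^2\,\mathbb E[\psi_n(0)]<1$.

### C. The Challenges for Reaching the Threshold

*1) Long outages.* The persistent policy used in [1] serves one sensor until it succeeds. This exposes every plant to the outages of every link.

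*2) Rare usable slots.* One may instead serve the best channel among the sensors whose AoI has reached a threshold. This suffices for Markov fading, but not in general. Suppose that two links are usable in the same isolated slots, spaced more widely than the threshold, and that one is always slightly stronger. Then the weaker sensor is never delivered.

*3) Unrelated time scales.* One sensor may need arbitrarily many deliveries between two usable slots of another. Its transmissions must not keep landing on those slots, whatever their pattern.

## IV. Resource Allocation Algorithms

### A. A Stationary Policy for Markov Fading

Fix an integer $K\ge1$, and call sensor $j$ *due* when $\tau_j(t)\ge K$. The policy $\pi_K$ serves the due sensor with the smallest $\psi_j(t)$, breaking ties by index. When no sensor is due, it follows any stationary deterministic rule, for instance a policy learned as in [1].

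### B. A Randomized Policy for Arbitrary Fading

The policy measures each sensor's time in *opportunities* rather than slots. After slot $t$, it draws a number $U_t\in(0,1)$ that is consistent with the observed decoding result. Slot $t$ is an opportunity of sensor $j$ if $\psi_j(t)<U_t$. The opportunities of each sensor are numbered $0,1,2,\dots$.

Sensors request service at random *marks*. For every sensor and every *layer* $r\ge0$, partition the nonnegative integers into consecutive blocks of length $2^r$. In each block, mark one uniformly chosen integer. All these choices are independent, and each can be made when it is first needed.

> **Algorithm 1: Resource allocation by missed opportunities**
>
> Initially every sensor $j$ is inactive, with opportunity count $i_j=0$ and miss count $\mu_j=0$. In each slot $t$:
>
> 1. Set $\mu=\max_j\mu_j$ and $r=\lfloor\log_2\max\{1,\mu/8\}\rfloor$.
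> 2. Activate each inactive sensor $j$ whose count $i_j$ is marked in its layer $r$ or its layer $r+1$.
> 3. Serve the active sensor $j^*$ with the smallest $\psi_j(t)$, breaking ties by index. If no sensor is active, take any action and record no success.
> 4. Draw $U_t$ uniformly from $(\psi_{j^*}(t),1)$ if $j^*$ succeeded, from $(0,\psi_{j^*}(t))$ if it failed, and from $(0,1)$ if no sensor was active.
> 5. For every $j$ with $\psi_j(t)<U_t$, increase $i_j$ and $\mu_j$ by one.
> 6. If $j^*$ succeeded, set $\mu_{j^*}=0$ and make $j^*$ inactive.

The algorithm uses only the current values $\psi_j(t)$ and the decoding results. When some sensor has missed many opportunities, all requests become sparse, so an active sensor is rarely displaced.

**Proposition 3.** For every $N$ and $\delta\in(0,1)$, there is a constant $C(N,\delta)$ with the following property. Under Algorithm 1, in each of Scenarios 1–3, for every fading realization, every sensor $n$ and all $0\le k\le t$,
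$$\prod_{s=t-k}^{t-1}\psi_n(s)\ \le\ \Pr[\tau_n(t)>k\mid\mathbf G]\ \le\ C(N,\delta)\prod_{s=t-k}^{t-1}\psi_n^\delta(s).\tag{7}$$
The left inequality holds for every policy.

*Proof.* See Appendix C. ∎

**Remark 3.** Our constant is large, and we have not optimized it. Some growth is unavoidable. In Scenario 1 with $M=1$, any $N-1$ slots leave some sensor undelivered. Letting all gains tend to infinity in (7) gives $C(N,\delta)\ge\delta^{-(N-1)}/N$, whichever policy is used. In particular, the upper bound cannot hold with $\delta=0$.

## V. Examples

The first two examples apply the results, and the last two show their limits. All are worked out analytically.

### A. The Gain over the Earlier Sufficient Condition

Take $N=2$, $M=1$ and $\rho_1>\rho_2>1$. Fix $P_0>0$, define $\gamma_n$ by $\varepsilon(\gamma_n)=\rho_n^{-2}$, and give sensor $n$ the constant gain $\sigma^2\gamma_n/P_0$. Condition (6) holds exactly when $P>P_0$. The sufficient condition in (1) requires $P>P_0\gamma_1/\gamma_2$. The ratio $\gamma_1/\gamma_2$ tends to infinity as $\rho_2\downarrow1$.

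### B. Heavy-Tailed Blockage

Let $\rho_n=1$, and let $d_n$ be the size of the largest Jordan block of $\mathbf A_n$ on the unit circle. Then $\|\mathbf A_n^k\|^2\asymp(k+1)^{2d_n-2}$.

Suppose that the best gain of sensor $n$ equals a positive constant at the points of a stationary renewal process, and is zero otherwise. The gaps are distributed as a positive integer variable $X_n$ with finite mean. The processes of different sensors may be dependent in any way.

If sensor $n$ is served in every slot, its stationary AoI is
$$Y=Y_0+X^{(1)}+\dots+X^{(L)}.$$
Here $\Pr[Y_0=i]=\Pr[X_n\ge i]/\mathbb E[X_n]$ for $i\ge1$, the $X^{(j)}$ are copies of $X_n$, $L\ge0$ is geometric, and all these variables are independent. Thus $S_n(P,0)\asymp\mathbb E[Y^{2d_n-1}]$.

The moment $\mathbb E[Y_0^{2d_n-1}]$ is finite exactly when $\mathbb E[X_n^{2d_n}]$ is. In that case, Minkowski's inequality bounds the same moment of the geometric sum. So $P_n^*=0$ if $\mathbb E[X_n^{2d_n}]<\infty$, and $P_n^*=\infty$ otherwise. By Proposition 1(c), at every $P>0$ a stabilizing policy exists if and only if
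$$\mathbb E[X_n^{2d_n}]<\infty\quad\text{for all }n.$$
For example, double integrators can be tracked exactly when the gaps have finite fourth moments. With power-law gaps, outage probabilities decay subexponentially on both sides of this boundary, so exponential rates cannot locate it.

### C. Behavior at the Threshold

Take Scenario 1 with $M=1$ and two scalar plants with $\rho_n^2=2$. Both sensors have the same gain, which is random but constant in time. Choose it so that at power $P_0$ the loss probability is $\psi=x/2$. Here $x\in[1/2,1)$ has density proportional to $(1-x)^a$, with $a\in\{1,2\}$.

The gains are bounded, and $S_n(P_0,0)=\mathbb E[(1-x)^{-1}]<\infty$. At any lower power, the loss probability exceeds $1/2$ with positive probability. Hence $P^*=P_0$, and each sensor alone is stable at $P^*$.

Let $a=1$ and $P=P^*$. Given $x$, a window of $k$ slots contains exactly one delivery with probability $k(1-\psi)\psi^{k-1}\ge k\psi^k$. One of the two AoIs then exceeds $k$. Since $\sum_kk\,\mathbb E[x^k]=\mathbb E[x/(1-x)^2]=\infty$, (3) shows that no policy is stabilizing.

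Let $a=2$ and $P=P^*$. Switching sensors after each success gives
$$\Pr[\tau_n(t)>k\mid x]\le\psi^k+k\psi^{k-1}\le(1+4k)\psi^k.$$
Now $\mathbb E[(1-x)^{-2}]<\infty$, so this policy is stabilizing. Both outcomes therefore occur at $P=P^*$.

### D. Unbounded Gains Can Separate OMA and NOMA

Keep the same two plants and $M=1$. Draw a period $D$ with $\Pr[D=i]=2\cdot3^{-i}$ for $i\ge1$, and a uniform phase. Both gains equal $e^{2D}$ in one common slot of each period and are zero otherwise.

Under OMA, given $D$, a window of $2D-1$ slots contains only one usable slot with probability $1/D$. Some AoI then exceeds $2D-1$. Since $\mathbb E[2^{2D-1}/D]=\infty$, no policy is stabilizing at any power.

Under NOMA, take $P\ge\sigma^2e^{2R+2}$ and put $\gamma=Pe^{2D}/\sigma^2$. In each usable slot, choose the received signal-to-noise ratios $\gamma$ and $\sqrt\gamma-1$. Both SIC stages then have SINR at least $\sqrt\gamma-1$. By (2), each packet is lost with probability at most
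$$2\mathcal Q(D+1)\le e^{-(D+1)^2/2}\le4^{-D}.$$
Consequently,
$$\sum_k2^k\Pr[\tau_n(t)>k\mid D]\le\sum_{k\ge0}2^k4^{-D\lfloor k/D\rfloor}\le2^{D+1},$$
which has finite mean. So NOMA is stabilizing, and each $P_n^*$ is finite by Proposition 1(b). Thus Proposition 1(c) fails for OMA if the gains are unrestricted.

## VI. Conclusions

For exogenous fading with bounded gains and known current CSI, sharing the spectrum does not raise the critical power for stable remote estimation. One randomized policy is stabilizing at every power above it, under OMA and both NOMA schemes. For irreducible finite-state Markov fading, the exact condition is $\max_n\rho_n^2\lambda_n<1$. These results concern stability and do not minimize the MSE. The best constant in (7), and the threshold for general fading under delayed CSI, are left open.

## Appendix A: Proof of Proposition 1

We use Proposition 3, which is proved independently in Appendix C.

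(a) Average the upper bound in (7) over $\mathbf G$ and insert it into (3). The long-run average MSE of plant $n$ is then at most a constant times $S_n(P,\delta)$. Sum over $n$.

(b) The lower bound in (7) is conditional on all of $\mathbf G$, so it also covers policies that know the future fading. With (3), it shows that the upper limit of the average MSE of plant $n$ is at least a positive constant times $S_n(P,0)$.

(c) If $P<P^*$, then $S_n(P,0)=\infty$ for some $n$, and (b) applies.

If $P>P^*$, choose $P'\in(P^*,P)$. Then $S_n(P',0)<\infty$ for all $n$. Let $\bar g>0$ bound the gains, and consider
$$h(g)=\frac{1-\varepsilon(P'g/\sigma^2)}{1-\varepsilon(Pg/\sigma^2)},\qquad 0<g\le\bar g.$$
This function is continuous and strictly less than one.

As $\gamma\downarrow0$, the argument of $\mathcal Q$ in (2) is asymptotic to $-R\sqrt{l/(2\gamma)}$. Since $\ln\mathcal Q(x)\sim-x^2/2$ as $x\to\infty$, we get
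$$\ln(1-\varepsilon(\gamma))\sim-\frac{lR^2}{4\gamma}.$$
As $P'<P$, it follows that $h(g)\to0$ when $g\downarrow0$. Hence $\sup h\le1-\delta$ for some $\delta\in(0,1)$. Equivalently,
$$\delta+(1-\delta)\,\varepsilon(Pg/\sigma^2)\le\varepsilon(P'g/\sigma^2)\qquad\text{for }0\le g\le\bar g,$$
where both sides equal one at $g=0$. Therefore $S_n(P,\delta)\le S_n(P',0)<\infty$ for all $n$, and (a) applies. ∎

## Appendix B: Proof of Proposition 2

Put $\mathbf B_{n,\delta}=(\delta\mathbf I+(1-\delta)\boldsymbol\Psi_n)\mathbf M_n$, and let $\boldsymbol\nu_n(t)$ be the law of $\mathbf g_n(t)$. The Markov property gives
$$\mathbb E\Big[\prod_{s=t-k}^{t-1}\psi_n^\delta(s)\Big]=\boldsymbol\nu_n(t-k)^{\mathrm T}\mathbf B_{n,\delta}^k\mathbf 1\le\|\mathbf B_{n,\delta}^k\|_\infty.\tag{8}$$

*Necessity.* By irreducibility, the time averages of $\boldsymbol\nu_n(t)$ converge to a stationary law $\boldsymbol\nu_n$ whose smallest entry $\nu_{\min}$ is positive. Fatou's lemma in (4) gives
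$$S_n(P,0)\ge\sum_{k\ge0}\rho_n^{2k}\,\boldsymbol\nu_n^{\mathrm T}\mathbf B_{n,0}^k\mathbf 1\ge\nu_{\min}\sum_{k\ge0}(\rho_n^2\lambda_n)^k.$$
If (6) fails, this series diverges for some $n$, and Proposition 1(b) applies.

*Sufficiency.* Assume (6). By continuity of the spectral radius, choose $\delta\in(0,1)$ with $\rho_n^2\rho(\mathbf B_{n,\delta})<1$ for all $n$. By (8) and Gelfand's formula, every $S_n(P,\delta)$ is finite. So Algorithm 1 is stabilizing.

Now take any $K$ large enough that
$$\delta^{-N/K}\rho_n^2\rho(\mathbf B_{n,\delta})<1\quad\text{for all }n,\tag{9}$$
and apply $\pi_K$. Fix $\mathbf G$, a sensor $n$, and $K<k\le t$. Let $I=\{t-k+K,\dots,t-1\}$.

For $s\in I$, set $\xi_s=0$ if $n$ is not due. Otherwise, set $\xi_s=\delta$ if the served sensor succeeds and $\xi_s=1$ if it fails. When $n$ is due, the served sensor $j$ satisfies $\psi_j(s)\le\psi_n(s)$. So the conditional mean of $\xi_s$ given the past is at most $\psi_n^\delta(s)$, and
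$$\mathbb E\Big[\prod_{s\in I}\xi_s\,\Big|\,\mathbf G\Big]\le\prod_{s\in I}\psi_n^\delta(s).$$

On the event $\tau_n(t)>k$, sensor $n$ is due throughout $I$. Only due sensors are then served in $I$, so two successes of one sensor in $I$ are at least $K$ slots apart. Thus $I$ contains at most $N\lceil(k-K)/K\rceil\le Nk/K$ successes, and $\prod_{s\in I}\xi_s\ge\delta^{Nk/K}$. Markov's inequality and (8) give
$$\Pr[\tau_n(t)>k]\le\delta^{-Nk/K}\,\|\mathbf B_{n,\delta}^{k-K}\|_\infty .$$
By (3), (9) and Gelfand's formula, $\sup_t\mathbb E[J_n(t)]<\infty$. ∎

## Appendix C: Proof of Proposition 3

The lower bound follows by applying (F1) in each slot of the window. For the upper bound, fix the fading realization. We write $i_j(t)$, $\mu_j(t)$, $\mu(t)$ and $r(t)$ for the values in line 1 of slot $t$. A sensor is *active in a slot* if it is active in line 3.

**Step 1: Fixing the opportunities.**

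Condition on all marks and on the history before slot $t$. By (F2), the served sensor fails with probability $\psi_{j^*}(t)$. Line 4 therefore makes $U_t$ conditionally uniform on $(0,1)$. Hence the $U_t$ are independent uniform variables, independent of the marks. Moreover, almost surely $j^*$ succeeds exactly when $\psi_{j^*}(t)<U_t$.

In Steps 2 and 3 we condition on the whole sequence $U=(U_t)$. The opportunities of all sensors are then deterministic, and the only randomness in the algorithm's variables comes from the marks. Line 3 gives the following property.

> **(P)** If a slot is an opportunity of an active sensor, then the served sensor succeeds in that slot. Every success occurs at an opportunity of the successful sensor.

We also need an estimate on the marks. Fix $r_0\ge1$ and put $\theta=2^{1-r_0}\le1$. For any $h$ distinct pairs, each consisting of a sensor and a nonnegative integer,
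$$\Pr[\text{each pair is marked in some layer}\ge r_0]\le\theta^h.\tag{10}$$
To see this, assign layers $r_1,\dots,r_h\ge r_0$ to the pairs. If two pairs lie in the same block of the same sensor and layer, they cannot both be marked there. Otherwise the marking events are independent, and their joint probability is $\prod_i2^{-r_i}$. Summing over the assignments gives (10).

**Step 2: An active sensor is rarely displaced many times.**

**Lemma 1.** Let $I$ be a fixed finite interval of slots containing $q\geq1$ opportunities of sensor $n$. Let $\mathcal E$ be the event that, in every slot $s\in I$, sensor $n$ is active, sensor $n$ does not succeed, and $r(s)\ge r_0$. If $4N^2\theta\le1/2$, then
$$\Pr[\mathcal E]\le2\,\theta^{-N}(4N^2\theta)^q .$$

*Proof.* An *episode* $e$ of sensor $j$ runs from an activation, in slot $a_e$, to the next success of $j$, in slot $v_e\ge a_e$. Episodes of one sensor are disjoint.

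Let $u_e$ be the first opportunity of $j$ in $[a_e,v_e]$, which exists by (P). This opportunity has number $i_j(a_e)$. By line 2, that number is marked for sensor $j$ in a layer at least $r(a_e)$.

*Encoding.* On $\mathcal E$, scan $I$ backwards. Maintain a set $\mathcal O\subseteq\mathcal N\setminus\{n\}$ of *open* sensors, initially empty, each with an attached episode. Skip slot $s$ unless it is an opportunity of a sensor in $\mathcal O\cup\{n\}$. If it is, do the following.

1. Let $j$ be the sensor that succeeds in slot $s$. Write the letter $+j$, add $j$ to $\mathcal O$, and attach its episode that ends at $s$.
2. For each open sensor $j'$ whose attached episode has $u_e=s$, in order of index, write $-j'$ and remove $j'$ from $\mathcal O$.

The scan maintains the following invariant: on arrival at slot $s$, every attached episode satisfies $u_e\le s<v_e$. Given the invariant, all sensors in $\mathcal O\cup\{n\}$ are active in slot $s$, and none of them succeeds there. If $s$ is not skipped, (P) then shows that the sensor $j$ exists and lies outside $\mathcal O\cup\{n\}$. So the scan is well defined. The invariant is preserved because $u_e$ is an opportunity of the episode's sensor. The scan therefore cannot pass $u_e$ without removing that sensor.

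The resulting word has $m\ge q$ plus letters and at most $m$ minus letters. Padding it to length $2m$ with a blank symbol shows that there are at most $(2N)^{2m}$ possible words for each $m$.

*Decoding.* The word determines the slot at which each of its letters was written. Indeed, the opportunities are deterministic. So the current position and the current set $\mathcal O$ determine the next slot that is not skipped. The next plus letter, and the minus letters immediately following it, belong to that slot and determine the new set $\mathcal O$.

*Probability of a word.* For each sensor occurring in the word, discard the episode that was opened last, which is its earliest one in time. At least $m-N$ episodes remain.

Each remaining episode $e$ begins after an earlier episode of the same sensor has ended inside $I$. Therefore $a_e,u_e\in I$ and $r(a_e)\ge r_0$. In particular, a minus letter was written at $u_e$, so the word determines $u_e$ and its opportunity number.

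The word thus specifies at least $m-N$ distinct sensor–number pairs, all of which must be marked in layers at least $r_0$. By (10), the probability that $\mathcal E$ occurs and produces this word is at most $\theta^{m-N}$. Hence
$$\Pr[\mathcal E]\le\sum_{m\ge q}(2N)^{2m}\theta^{m-N}\le2\,\theta^{-N}(4N^2\theta)^q.\qquad∎$$

**Step 3: The miss counts have superexponential tails.**

Fix a horizon $T$, and let
$$F(k)=\max_{t\le T}\Pr[\mu(t)\ge k].$$
Since $\mu(t)\le t$, we have $F(k)=0$ for $k>T$.

Let $k\ge256N^2$ be a power of two, and define $r_0$ by $2^{r_0}=k/16$. Then $\theta=32/k$ and $4N^2\theta\le1/2$. By line 1:

- if $\mu(s)\ge k/2$, then $r(s)\ge r_0$;
- if $k/2\le\mu(s)<2k$, then $r(s)\in\{r_0,r_0+1\}$, so line 2 uses layer $r_0+1$.

Fix $n$ and $t\le T$. If sensor $n$ has fewer than $k$ opportunities before slot $t$, then $\mu_n(t)<k$. Otherwise, let $s_1<\dots<s_k$ be the last $k$ of them. These slots are deterministic.

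Suppose that $\mu_n(t)\ge k$. Then sensor $n$ has no success in $[s_1,t-1]$, and $\mu(s)\ge k/2$ for $s_{k/2}<s\le t$. There are two cases.

*Case 1: $\mu(s_i)\ge2k$ for some $i$ with $k/2<i\le3k/4$.* By the union bound, this has probability at most $kF(2k)$.

*Case 2: $\mu(s_i)<2k$ for all these $i$.* Then layer $r_0+1$ is used in all these $k/4$ slots. Their opportunity numbers are consecutive, so they contain a whole block of that layer, which has length $k/8$. One of the numbers is therefore marked.

It follows that sensor $n$ is active in slot $s_{3k/4}$ and stays active through slot $s_k$. So the event of Lemma 1 occurs for $I=[s_{3k/4+1},s_k]$ and $q=k/4$.

Adding the two cases and summing over $n$ gives
$$F(k)\le2Nk^N\Big(\frac{128N^2}{k}\Big)^{k/4}+Nk\,F(2k).\tag{11}$$

Choose a power of two $k_0\ge256N^2$, depending only on $N$ and $\delta$, such that for all $k\ge k_0$,
$$2Nk^N\Big(\frac{128N^2}{k}\Big)^{k/4}\le\frac{\delta^{2k}}2\qquad\text{and}\qquad Nk\,\delta^{2k}\le\frac12 .$$
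For a power of two $k\ge k_0$, (11) shows that $F(2k)\le\delta^{4k}$ implies $F(k)\le\delta^{2k}$. Since $F$ vanishes beyond $T$, downward induction gives $F(k)\le\delta^{2k}$ for every such $k$.

For a general integer $k\ge k_0$, round down to a power of two and use the monotonicity of $F$. This gives $F(k)\le\delta^k$. The horizon was arbitrary, so
$$\Pr[\mu(t)\ge k\mid\mathbf G,U]\le\delta^{\,k-k_0}\qquad\text{for all }t,k\ge0,\tag{12}$$
the case $k<k_0$ being trivial.

**Step 4: Averaging over the opportunities.**

Let $Z$ be the number of opportunities of sensor $n$ in slots $t-k,\dots,t-1$. If $\tau_n(t)>k$, then sensor $n$ has no success in these slots, so $\mu_n(t)\ge Z$.

The variable $Z$ is determined by $(\mathbf G,U)$. Given $\mathbf G$, it is a sum of independent Bernoulli variables with means $1-\psi_n(s)$. By (12),
$$\Pr[\tau_n(t)>k\mid\mathbf G]\le\delta^{-k_0}\,\mathbb E[\delta^Z\mid\mathbf G]=\delta^{-k_0}\prod_{s=t-k}^{t-1}\big(\psi_n(s)+\delta(1-\psi_n(s))\big).$$
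This is (7), with $C(N,\delta)=\delta^{-k_0}$. ∎

## References

[1] G. Pang, W. Liu, Y. Li, and B. Vucetic, "DRL-based resource allocation in remote state estimation," arXiv:2205.12267, 2022.

[2] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Trans. Autom. Control*, vol. 53, no. 5, 2008.

[3] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," *IEEE Trans. Autom. Control*, vol. 67, no. 6, 2022.

[4] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," *IEEE Trans. Autom. Control*, vol. 68, no. 7, 2023.

[5] W. Liu, D. E. Quevedo, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over semi-Markov fading channels," arXiv:2203.16826, 2022.

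[6] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[7] W. Liu, K. Huang, D. E. Quevedo, B. Vucetic, and Y. Li, "Deep reinforcement learning for wireless scheduling in distributed networked control," arXiv:2109.12562, 2021.

[8] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[9] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," in *Proc. IEEE ISIT*, 2020.

[10] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," in *Proc. IEEE ICC*, 1995.

[11] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

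[12] R. M. Metcalfe and D. R. Boggs, "Ethernet: Distributed packet switching for local computer networks," *Commun. ACM*, vol. 19, no. 7, 1976.

[13] E. Upfal, "Efficient schemes for parallel communication," *J. ACM*, vol. 31, no. 3, 1984.

[14] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, no. 2, 2010.

[15] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, no. 4, 2000.
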